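\documentclass{article}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Zeroth-Order Katyusha: A Short Convergence Proof by Conditioning on a Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang and Tang on the accelerated linear convergence of \emph{ZO-L-Katyusha}, a derivative-free method for strongly convex composite optimization. We regard each random direction as a randomly selected member of an orthonormal basis and condition on that basis. The gradient estimator then becomes an exactly unbiased sparsification of a fixed vector, and its analysis, for coordinate and spherical sampling alike, reduces to the variance of a Bernoulli variable. The theorem follows by evaluating the objective of the proximal step at two points. We obtain the original Lyapunov function and rate, with a smaller error term. We also show that the condition $\theta\le 1/2$ on the momentum parameter, which the original proof uses implicitly, is necessary.
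\end{abstract}

\section{Introduction}

Zeroth-order methods minimize a function from its values alone, typically by feeding finite differences along random directions into a first-order scheme. For unconstrained smooth convex problems, Nesterov and Spokoiny~\cite{NS} showed that this costs only a factor of the dimension $d$, even with acceleration. With a constraint or a nonsmooth regularizer, the estimator remains noisy at the solution, which calls for variance reduction.

Allen-Zhu~\cite{AZ} combined variance reduction with acceleration in the Katyusha method. A loopless version was introduced in~\cite{KHR} and extended to composite problems in~\cite{QQR}, and \cite{HKR} developed an analogue that samples exact partial derivatives. Zhang and Tang~\cite{ZT} proposed \emph{ZO-L-Katyusha}, which needs only function values. Their main theorem is a Lyapunov bound for two sampling strategies and all batch sizes up to $d$. It yields the oracle complexity $O(d\sqrt{L/\mu}\ln(1/\epsilon))$ for $L$-smooth and $\mu$-strongly convex problems.

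The proof of that theorem, however, takes six lemmas, and much of it is spent separating the sampling error from the finite-difference error, once for each strategy. The recent finite-sum extension~\cite{AIVR} treats spherical sampling only and keeps the same overall scheme. We know of no simpler published proof.

\subsection{Our Contributions}

\begin{itemize}
\item We prove the main theorem of~\cite{ZT} with a single lemma. The key observation is that \emph{spherical sampling is coordinate sampling in a random basis}. Once the basis is fixed, the finite-difference error is deterministic, and what remains random is a $0$--$1$ mask. We therefore need no smoothing lemma, no moments of the sphere, and no covariances for sampling without replacement.
\item The same argument gives a smaller error term. In the full-batch case it permits a smoothing radius larger by a factor of order $\sqrt d$.
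\item The theorem is stated in~\cite{ZT} for $\theta\in(0,1)$, but its proof there uses $\frac12-\theta$ as a convex weight. We prove it for all $\theta\in(0,\frac12]$ and show that it is false for every $\theta\in(\frac12,1)$. All corollaries in~\cite{ZT} choose $\theta\le\frac12$, and \cite{AIVR} assumes this explicitly.
\end{itemize}

Several ingredients are borrowed. The Lyapunov function, the absorption of the bias by strong convexity, and the final comparison of coefficients are those of~\cite{ZT}, which builds on~\cite{KHR,QQR}. Cancelling the variance against a Bregman divergence is the idea of~\cite{AZ}. Working with the partly linearized objective follows Tseng~\cite{Tseng}; see~\cite{Varag,COL} for variance-reduced and derivative-free versions. The variance of a random mask is familiar from gradient sparsification~\cite{Wangni}. The closest precedent for our treatment of the estimator is Kozak et al.~\cite{Kozak}, who unify coordinate and spherical directions by designing a method whose batches are orthogonal; such batches also refresh the gradient tables in~\cite{Dist}. The spherical batches considered here are not orthogonal. We attach a separate basis to each direction, and the bases occur only in the proof.

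\subsection{Notations}

We work in $\R^d$ with the Euclidean inner product and norm. The standard basis is $\{e_1,\dots,e_d\}$, and $\mathbb{S}_d$ is the unit sphere. The variance of a random vector $X$ means $\E\|X-\E X\|^2$. The batch size, written $|\mathcal S|$ in~\cite{ZT}, is denoted by $b$.

\section{Problem Formulation}

The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x)\coloneqq f(x)+\psi(x),
\end{equation}
where $f:\R^d\to\R$ is accessed through its values and $\psi:\R^d\to\R\cup\{+\infty\}$ through its proximal operator.

\begin{assumption}\label{as:main}
The function $f$ is $\mu_f$-strongly convex and has an $L$-Lipschitz gradient, where $L>0$. The function $\psi$ is proper, lower semicontinuous and $\mu_\psi$-strongly convex. Here $\mu_f,\mu_\psi\ge0$ and $\mu\coloneqq\mu_f+\mu_\psi>0$.
\end{assumption}

Let $x^*$ be the solution of~\eqref{eq:problem}, and put $D(v,x)\coloneqq f(v)-f(x)-\langle\nabla f(x),v-x\rangle$. All we need to know about $f$ is the textbook estimate
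\begin{equation}\label{eq:basic}
\max\Big\{\frac{\mu_f}{2}\|v-x\|^2,\ \frac1{2L}\|\nabla f(v)-\nabla f(x)\|^2\Big\}
\le D(v,x)\le\frac L2\|v-x\|^2,\qquad v,x\in\R^d.
\end{equation}
The first lower bound is strong convexity. The other two bounds hold for every convex function with $L$-Lipschitz gradient~\cite[Theorem~2.1.5]{Nesterov}.

\section{The Algorithm}

Algorithm~\ref{alg} recalls the method of~\cite{ZT}. For a unit vector $u$ and an orthonormal basis $U$, we write
\[
\hat\partial_u f(x)\coloneqq\frac{f(x+\beta u)-f(x)}{\beta},
\qquad
\hat\nabla_U f(x)\coloneqq\sum_{u\in U}\hat\partial_u f(x)\,u,
\]
and we omit the subscript $U$ for the standard basis.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInput{KwParam}{Parameters}
\SetKwInput{KwInit}{Initialization}
\KwParam{$\theta\in(0,1)$, $M>0$, $b\in\{1,\dots,d\}$, $\beta>0$, $p\in(0,1]$}
\KwInit{$\lambda=3\theta M$, $y^0=z^0=w^0\in\R^d$}
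\For{$k=0,1,2,\dots$}{
$x^k=\theta z^k+\frac12w^k+(\frac12-\theta)y^k$\;
Draw a batch $\mathcal S_k$ of $b$ directions, either uniformly without replacement from $\{e_1,\dots,e_d\}$ (\textbf{Option I}), or independently and uniformly from $\mathbb S_d$ (\textbf{Option II})\;
$g^k=\hat\nabla f(w^k)+\frac db\sum_{u\in\mathcal S_k}\big(\hat\partial_uf(x^k)-\langle\hat\nabla f(w^k),u\rangle\big)u$\;
$z^{k+1}=\argmin_v\big\{\psi(v)+\langle g^k,v\rangle+\frac{\mu_f}2\|v-x^k\|^2+\frac\lambda2\|v-z^k\|^2\big\}$\;
$y^{k+1}=x^k+\theta(z^{k+1}-z^k)$\;
Toss an independent coin: $w^{k+1}=y^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise\;
}
\caption{ZO-L-Katyusha~\cite{ZT}}\label{alg}
\end{algorithm}

Two comments relate this to the presentation in~\cite{ZT}:
\begin{itemize}
\item Line 4 is the estimator defined in equation (4) of~\cite{ZT} and analyzed there. The pseudocode in~\cite{ZT} omits the factor $d$ in front of the inner product.
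\item Line 5 is written in~\cite{ZT} as
\[
z^{k+1}=\operatorname{prox}_{\frac{\eta}{(1+\eta\sigma)M}\psi}\bigg(\frac{\eta\sigma x^k+z^k-\frac\eta Mg^k}{1+\eta\sigma}\bigg),
\qquad \eta=\frac1{3\theta},\quad\sigma=\frac{\mu_f}M.
\]
Both forms describe the proximal step of size $1/(\lambda+\mu_f)$ from the point $(\mu_fx^k+\lambda z^k-g^k)/(\lambda+\mu_f)$.
\end{itemize}

\section{Convergence Analysis}

We state the theorem and one consequence, and then give the proof in Section~\ref{sec:proof}. Define
\[
\begin{aligned}
A&=\max\Big\{\frac{4d(d-b)}{(d-1)b},\,1\Big\}, &\qquad \omega&=\frac{d-b}b &\qquad&\text{for Option I},\\
A&=\frac{4d}b, & \omega&=\frac{d-1}b &&\text{for Option II},
\end{aligned}
\]
with $A=1$ for Option I when $d=1$. In both cases $4\omega\le A$ and $\omega\le d-1$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, run Algorithm~\ref{alg} with either option, $\theta\in(0,\frac12]$ and $M=(A+1)L/3$. Let
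\begin{align*}
\Psi^k&\coloneqq\frac{\mu+3\theta M}2\|z^k-x^*\|^2+\frac1\theta\big(F(y^k)-F(x^*)\big)+\frac{1+\theta}{2p\theta}\big(F(w^k)-F(x^*)\big),\\
\Delta&\coloneqq\min\Big\{\frac{\mu}{2\mu+6\theta M},\ \frac\theta2,\ \frac{p\theta}{1+\theta}\Big\},
\qquad
C\coloneqq\frac{dL^2\beta^2}{4}\Big(\frac1\mu+\frac{8\omega+1}{2\theta AL}\Big).
\end{align*}
Then $\E[\Psi^k]\le(1-\Delta)^k\Psi^0+C/\Delta$ for all $k\ge0$. In particular, since $8\omega+1\le8d$,
\begin{equation}\label{eq:ZT}
\E[\Psi^k]\le(1-\Delta)^k\Psi^0+\frac{\beta^2d^2L}{\Delta}\Big(\frac{L}{d\mu}+\frac1{A\theta}\Big).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:ZT} is Theorem~1 of~\cite{ZT}. The constant $C$ improves on it most for large batches, as the next statement illustrates.

\begin{corollary}[Full batch, Option I]\label{cor:full}
In Theorem~\ref{thm:main}, suppose $\mu\le L$ and use Option I with $b=d$, $p=1$ and $\theta=\min\{\sqrt{\mu/M},\frac12\}$. Then
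\[
\E[F(w^k)-F(x^*)]\le\Big(1-\frac17\sqrt{\frac\mu L}\Big)^k\Psi^0+\frac{7dL^2\beta^2}{\mu}.
\]
\end{corollary}

These results compare with the earlier analysis as follows:
\begin{enumerate}
\item Corollary~\ref{cor:full} reaches accuracy $\epsilon$ with $\beta$ of order $\sqrt{\mu\epsilon/(dL^2)}$, whereas \cite[Corollary~3]{ZT} takes $\beta$ of order $\sqrt{\mu\epsilon/(d^2L^2)}$.
\item Lemmas 1, 2, 5 and 6 of~\cite{ZT} split the estimator's error into three parts, bound each part for each option, and import a spherical bias bound from~\cite{Malik}. Here they are replaced by Lemma~\ref{lem:est}, which rests on the single identity~\eqref{eq:mask}. The imported bias bound is sharper than ours for Option II when $d>4$. That gain is used in~\cite{AIVR}, but it plays no role in~\eqref{eq:ZT}.
\item Lemmas 3 and 4 of~\cite{ZT}, together with the coupling computation that joins them, are replaced by~\eqref{eq:lower} and~\eqref{eq:upper} below.
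\end{enumerate}

\subsection{Proof of the Main Theorem}\label{sec:proof}

Subtract a constant from $\psi$ so that $F(x^*)=0$, and hence $F\ge0$. We may assume $\Psi^0<\infty$. Fix an iteration $k$, drop the superscript $k$, and write $+$ for $k+1$. Let $\E_k$ denote expectation given the history before this iteration, so that $x,y,z,w$ are fixed. Put
\[
\xi\coloneqq g-\nabla f(x),\qquad\delta\coloneqq\tfrac12\sqrt d\,L\beta .
\]
The sampling strategy enters only through the following lemma, proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:est}
For both options, $\|\E_k\xi\|\le\delta$ and $\E_k\|\xi\|^2\le AL\,D(w,x)+(8\omega+1)\delta^2$.
\end{lemma}

Let $\phi\coloneqq F-D(\cdot,x)$ be the objective with $f$ replaced by its tangent at $x$. It is convex, and $\phi\le F$. Up to an additive constant, the function that $z^+$ minimizes in Line 5 is
\[
Q(v)\coloneqq\phi(v)+\frac{\mu_f}2\|v-x\|^2+\langle\xi,v-z\rangle+\frac\lambda2\|v-z\|^2,
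\qquad\text{where }\lambda=\theta L+\theta AL .
\]
We evaluate $Q$ first at $z^+$ and then at $x^*$.

Since $\theta\le\frac12$, the point $y^+=x+\theta(z^+-z)=\theta z^++\frac12w+(\frac12-\theta)y$ is a convex combination of $z^+$, $w$ and $y$. Therefore
\begin{align}
F(y^+)&\le\phi(y^+)+\frac{\theta^2L}2\|z^+-z\|^2\notag\\
&\le\theta\Big(\phi(z^+)+\frac{\theta L}2\|z^+-z\|^2\Big)+\frac12\phi(w)+\Big(\frac12-\theta\Big)F(y)\notag\\
&\le\theta Q(z^+)+\frac12\Big(\frac{\|\xi\|^2}{AL}+\phi(w)\Big)+\Big(\frac12-\theta\Big)F(y).\label{eq:lower}
\end{align}
The first step is~\eqref{eq:basic}. The second uses the convexity of $\phi$ and $\phi(y)\le F(y)$. The third uses $\langle\xi,s\rangle+\frac{\theta AL}2\|s\|^2\ge-\frac{\|\xi\|^2}{2\theta AL}$ with $s=z^+-z$.

Next, $Q$ is $(\lambda+\mu)$-strongly convex with minimizer $z^+$, and $\phi(x^*)+\frac{\mu_f}2\|x^*-x\|^2\le F(x^*)=0$ by~\eqref{eq:basic}. Therefore
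\begin{equation}\label{eq:upper}
Q(z^+)+\frac{\lambda+\mu}2\|z^+-x^*\|^2\le Q(x^*)\le\langle\xi,x^*-z\rangle+\frac\lambda2\|z-x^*\|^2.
\end{equation}

Lemma~\ref{lem:est} bounds the two error terms in~\eqref{eq:lower} and~\eqref{eq:upper}:
\[
\E_k\Big[\frac{\|\xi\|^2}{AL}+\phi(w)\Big]\le F(w)+\frac{(8\omega+1)\delta^2}{AL},
\qquad
\E_k\langle\xi,x^*-z\rangle\le\delta\|z-x^*\|\le\frac\mu4\|z-x^*\|^2+\frac{\delta^2}\mu .
\]
Divide~\eqref{eq:lower} by $\theta$ and add~\eqref{eq:upper}, so that $Q(z^+)$ cancels. Take $\E_k$, and add $\frac{1+\theta}{2p\theta}$ times the identity $\E_kF(w^+)=pF(y)+(1-p)F(w)$. The result is
\[
\E_k\Psi^{k+1}\le\frac{\lambda+\mu/2}2\|z-x^*\|^2+\frac{1-\theta/2}{\theta}F(y)+\frac{1+\theta-p\theta}{2p\theta}F(w)+C.
\]
The first three terms on the right are the three nonnegative terms of $\Psi^k$, multiplied respectively by
\[
1-\frac{\mu}{2\mu+2\lambda},\qquad1-\frac\theta2,\qquad1-\frac{p\theta}{1+\theta}.
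\]
As $\lambda=3\theta M$, we get $\E_k\Psi^{k+1}\le(1-\Delta)\Psi^k+C$. Taking expectations and summing the geometric series proves Theorem~\ref{thm:main}.\qed

\subsection{A Note on the Range of $\theta$}

The restriction $\theta\le\frac12$ cannot be removed by any other proof.

\begin{proposition}
Fix $\theta\in(\frac12,1)$, either option, and any $d,b,\beta,p,L$, and let $M=(A+1)L/3$. There is a problem satisfying Assumption~\ref{as:main}, with $\psi$ finite everywhere, for which~\eqref{eq:ZT} fails at some $k$.
\end{proposition}

\begin{proof}
For $K>0$, take $f=0$ and $\psi(v)=\frac12\|v\|^2+\max\{\lambda v_1,-Kv_1\}$, and start at $e_1$. Then $\mu_f=0$, $\mu=1$ and $x^*=0$, and the right-hand side of~\eqref{eq:ZT} does not depend on $K$. Since $g^k=0$ and $\partial\psi(0)$ contains both $\lambda e_1$ and $0$, we have $z^k=0$ for all $k\ge1$. With probability $p^k$, the reference point is updated in each of the first $k$ iterations. On this event $y^k=a_ke_1$, where
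\[
a_{-1}=a_0=1,\qquad a_{j+1}=\Big(\frac12-\theta\Big)a_j+\frac12a_{j-1}.
\]
The characteristic polynomial $r^2+(\theta-\frac12)r-\frac12$ has roots $r_-<0<r_+$ with negative sum, so $|r_-|>r_+$. Write $a_j=c_+r_+^j+c_-r_-^j$. If $c_-$ were zero, then $a_{-1}=a_0=1$ would force $r_+=1$, but the polynomial equals $\theta\neq0$ at $1$. Hence $c_-\ne0$, and $a_k<0$ for some $k$ that depends only on $\theta$. For this $k$ we have $\E[\Psi^k]\ge p^kK|a_k|/\theta$, which violates~\eqref{eq:ZT} once $K$ is large.
\end{proof}

\section{Conclusion}

We proved the convergence theorem for \emph{ZO-L-Katyusha}, with a smaller error term, for every value of $\theta$ at which it holds. Conditioning on an orthonormal basis reduces both sampling strategies to one Bernoulli computation, and two evaluations of the proximal objective complete the argument. It would be interesting to see whether the same conditioning shortens the finite-sum and distributed analyses of~\cite{AIVR,Dist}.

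\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:lemma}

In any orthonormal basis $U$, the coordinates of $\hat\nabla_Uf(x)-\nabla f(x)$ are $D(x+\beta u,x)/\beta$, which lie in $[0,L\beta/2]$ by~\eqref{eq:basic}. The same holds at $w$. This gives the first bound below, which is standard (cf.~\cite[Lemma~4.1]{Kozak}); the second follows from the triangle inequality and~\eqref{eq:basic}:
\[
\|\hat\nabla_Uf(x)-\nabla f(x)\|\le\delta,
\qquad
\|\hat\nabla_Uf(x)-\hat\nabla f(w)\|\le R\coloneqq\sqrt{2L\,D(w,x)}+2\delta .
\]

Suppose that $\mathcal S$ is a uniformly random $b$-element subset of a fixed orthonormal basis $U$. Written in this basis, Line 4 reads
\begin{equation}\label{eq:mask}
g=\hat\nabla_Uf(x)+\sum_{u\in U}\Big(\frac db\mathbf 1_{\{u\in\mathcal S\}}-1\Big)\big\langle\hat\nabla_Uf(x)-\hat\nabla f(w),\,u\big\rangle\,u .
\end{equation}
Each factor $\frac db\mathbf 1_{\{u\in\mathcal S\}}-1$ has mean $0$ and variance $\frac db-1$, and the summands are orthogonal vectors. So $g$ has mean $\hat\nabla_Uf(x)$ and variance at most $(\frac db-1)R^2$. For Option I this shows that
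\begin{equation}\label{eq:claim}
\text{the mean of $g$ is within $\delta$ of $\nabla f(x)$, and its variance is at most $\omega R^2$.}
\end{equation}

For Option II, generate each of the $b$ directions independently, by drawing a uniformly random (Haar) orthonormal basis and then picking one of its $d$ vectors uniformly. By rotation invariance, each direction is uniform on $\mathbb S_d$, as required. Condition on the $b$ bases. Then $g$ is the average of $b$ independent estimators of the form~\eqref{eq:mask} with batch size one. Each has mean within $\delta$ of $\nabla f(x)$ and variance at most $(d-1)R^2$. Their average therefore satisfies~\eqref{eq:claim} conditionally, with $\omega=(d-1)/b$.

For either option, \eqref{eq:claim} shows that the mean of $\xi$ has norm at most $\delta$ and that its second moment is at most $\delta^2+\omega R^2$. Both bounds survive averaging over the bases. Finally, $R^2\le4L\,D(w,x)+8\delta^2$ and $4\omega\le A$.\qed

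\subsection{Proof of Corollary~\ref{cor:full}}

Here $\omega=0$, $A=1$ and $M=2L/3$. With $q=\sqrt{\mu/L}\le1$ we have $q/2\le\theta\le5q/4$, and so
\[
\Delta=\min\Big\{\frac{q^2}{2q^2+4\theta},\frac\theta2\Big\}\ge\frac q7,
\qquad
2\theta C=\frac{dL^2\beta^2}{4\mu}(2\theta+q^2)\le q\,\frac{dL^2\beta^2}{\mu}.
\]
Since $F(w^k)-F(x^*)\le2\theta\Psi^k$ and $2\theta\le1$, the claim follows from Theorem~\ref{thm:main}.\qed

\end{document}
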